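# The Optimal Trade-Off between the Gradient Counts of Uncoordinated Agents in Deterministic Distributed Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ agents minimize the average of their local functions. The function of agent $i$ is $\mu_i$-strongly convex and $(\mu_i+\ell_i)$-smooth, and $\mu=\sum_i\mu_i>0$. We determine how many gradients each agent must compute, for deterministic methods, in high dimension, and without charging for communication. If agent $i$ may compute $N_i$ gradients, the best relative error lies between $\frac13e^{-C\Lambda}$ and $3e^{-\Lambda/2}$, where $\sum_i\ell_i\sinh^2(\Lambda/N_i)=\mu$ and $C$ is an absolute constant. The upper bound is attained by a single-loop momentum method in which each agent chooses its own evaluation times, subject to its own maximal gap. When the order of the evaluations is fixed in advance and agent $i$ works at frequency $\nu_i$, the optimal exponential rate is at most the root $\theta$ of $\sum_i\ell_i\big(\frac{\nu_i}{\theta}\sinh\frac{\theta}{\nu_i}-1\big)=2\mu$. This root is attained within a factor $1+10/m$ if each type of agent occurs at least $m$ times. For equal $\ell_i$ and condition number $\kappa$, the optimal total count over all deterministic methods is $(1+o(1))\,n\sqrt{\kappa/12}\,\ln(1/\varepsilon)$, as $\varepsilon\to0$ and then $n,\kappa\to\infty$. This improves on the best full-gradient method by the factor $\sqrt{12}$.

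**Keywords:** distributed convex optimization; accelerated method; uncoordinated; oracle complexity; linear convergence

## 1. Introduction

The agents of a network rarely hold equally difficult functions, and they rarely compute at the same speed. It is therefore natural to give each agent its own step-size, its own momentum coefficient and its own pace. This article determines how much can be gained from that freedom, measured by the number of gradients that each agent computes.

**Literature Review:** EXTRA [2], gradient tracking [3] and their unification UG [4] converge linearly on smooth and strongly convex problems. Lü, Xiong, Zhou and Guan [1] added Nesterov and Heavy-ball momentum to UG. Their algorithm UGNH allows agent-specific constants and uncoordinated, time-varying coefficients. Optimal orders of complexity in terms of a common condition number and a spectral gap were obtained in [5,6]. Recently, Chen, Wang and Wang [7] used performance estimation to show that step-sizes adapted to the local smoothness constants can outperform centralized gradient descent. In these methods, all agents compute gradients equally often.

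Separate counts have been studied under the name of gradient sliding. For two functions, Lan and Ouyang [8] showed that each can be evaluated as rarely as if it were alone, up to a constant. The recursive extension to $n$ functions in [9] loses a factor exponential in $n$. Multi-timescale sliding [10] treats unequal communication rates for nonsmooth functions. The incremental aggregated gradient method [11] tolerates irregular orders, but its known rate is unaccelerated and is governed by the largest delay.

For one function, the optimal convergence factor is $1-1/\sqrt\kappa$ [12–14]. For $n$ functions with equal constants, lower bounds were given in [15,16]. In particular, Woodworth and Srebro [16] proved that deterministic methods need order $n\sqrt\kappa\ln(1/\varepsilon)$ evaluations. Randomized methods are faster [17]. In our notation, they need order $n+\sum_i\sqrt{\ell_i/\mu}$ evaluations, up to a logarithmic factor [18].

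**Motivations:** In [1], some agents may take zero step-sizes, and asynchronous operation is proposed for future study. However, an agent with a zero step-size still computes a gradient, and the guarantees depend on the largest smoothness constant. This leaves three questions. How rarely can an agent afford to work? Can the other agents compensate for it? Does acceleration survive when the agents choose their working times independently? To our knowledge, the earlier results do not determine the attainable counts for general $n$, or the leading constant for $n$ equal agents.

**Statement of Contributions:** All results concern deterministic methods and count gradient evaluations only. The lower bounds require the dimension to be at least twice the total count plus three. They make no linear-span assumption.

- We give an accelerated method that works for arbitrary evaluation times with gaps at most $\tau_i$. Its rate depends on $\sum_i\ell_i\sinh^2(\theta\tau_i)$, so a slow agent matters only in proportion to its curvature (Theorem 1).
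- For every $n$ and all budgets $N_1,\dots,N_n$, we determine the optimal error up to absolute constants in the exponent and the prefactor. The competing methods may choose the order of the agents adaptively (Theorem 2).
- For orders fixed in advance, we give a closed formula for the optimal rate. It is an upper bound for every $n$, and it becomes exact, at every condition number, when each type of agent is numerous (Theorem 3).
- The optimal total count has order $\mu^{-1/2}\big(\sum_i\ell_i^{1/3}\big)^{3/2}\ln(1/\varepsilon)$, provided that the coefficient of the logarithm is at least $n$. For equal $\ell_i$, we find the leading constant $1/\sqrt{12}$ as $n,\kappa\to\infty$ (Theorem 4).

**Organization:** Section 2 states the problem and the assumptions. Section 3 develops the algorithm. Section 4 proves the upper and lower bounds. Section 5 evaluates the formulas in examples, and Section 6 concludes.

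**Basic Notation:** The norm of a Hilbert space is $\|\cdot\|$, and $|J|$ is the Lebesgue measure of a set $J$. We use the increasing convex function
$$\varphi(t)=\frac1t\int_{-t/2}^{t/2}\sinh^2z\,dz=\frac12\Big(\frac{\sinh t}{t}-1\Big),\qquad t>0 .$$

## 2. Preliminaries

### 2.1. Problem Formulation

The agents solve
$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^nf_i(x).\tag{1}$$
The minimizer is $x^*$, and the reference starting point is the origin.

At its $k$-th step, a *deterministic method* selects an agent $i_k$ and a point, and receives the value and the gradient of $f_{i_k}$ there. The selections and the final output $\hat x$ may be arbitrary functions of all earlier answers. The order is *prescribed* if $i_1,i_2,\dots$ do not depend on the answers.

The error of a method is the supremum of $\|\hat x-x^*\|/\|x^*\|$ over all problems with the given constants and with $x^*\ne0$. For integers $N_i\ge1$, let $\mathsf e(N_1,\dots,N_n)$ be the infimum of this error over the methods that never call agent $i$ more than $N_i$ times, in the worst dimension $d$. Define $\mathsf e_{\rm p}$ in the same way for prescribed orders.

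### 2.2. Assumptions

**Assumption 1.** *The network is undirected and connected. Communication is not counted, and evaluations are processed one at a time.*

**Assumption 2.** *Each $f_i$ is $\mu_i$-strongly convex and $\psi_i$-smooth, with known constants $0\le\mu_i<\psi_i$ and $\sum_i\mu_i>0$.*

Throughout, we write
$$\ell_i=\psi_i-\mu_i,\qquad \ell=\sum_i\ell_i,\qquad\mu=\sum_i\mu_i,\qquad\kappa=1+\ell/\mu .$$
The function $g_i=f_i-\frac{\mu_i}2\|\cdot\|^2$ is convex and $\ell_i$-smooth. The vectors $u_i^*=\nabla g_i(x^*)$ satisfy $\mu x^*+\sum_iu_i^*=0$.

**Remark 1.** *The number $\kappa$ is the condition number $\bar\psi/\bar\mu$ of [1]. Our lower bounds allow all information to be shared at once, so they hold on every network.*

## 3. Algorithm Development

### 3.1. Related Algorithms

In UGNH [1], agent $i$ combines its gradient, a dual correction and two momentum terms, with coefficients $\alpha_i^t$ and $\gamma_i^t$. We keep the idea of a local corrected gradient step with a local momentum coefficient. As in [17], each agent also keeps its own evaluation point.

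The correction and the common search point will come from one quadratic function. This follows the estimate sequences of Nesterov [19] and the exact single-agent method [14]. Our quadratic estimates all the unknown gradients $u_1^*,\dots,u_n^*$ together.

### 3.2. A Distributed Estimate Function

For a candidate $v=(v_1,\dots,v_n)$ for $(u_1^*,\dots,u_n^*)$, put
$$x(v)=-\frac1\mu\sum_iv_i,\qquad \bar w_i(v)=x(v)-\frac{v_i}{\ell_i}.$$
Agent $i$ stores a weight $A_i>0$ and the point $w_i=x_i-\nabla g_i(x_i)/\ell_i$, where $x_i$ is its latest evaluation point. Initially, every agent evaluates $u_i=\nabla g_i(0)$, and
$$Q(v)=\|x(v)\|^2-\sum_iA_i\langle u_i-v_i,\ w_i-\bar w_i(v)\rangle .\tag{2}$$

Suppose that agent $i$ next evaluates $u'=\nabla g_i(x')$, sets $w'=x'-u'/\ell_i$, and raises its weight to $A_i'\ge A_i$. Then $Q$ is replaced by
$$Q'(v)=Q(v)-\big\langle u'-v_i,\ A_i'w'-A_iw_i-(A_i'-A_i)\bar w_i(v)\big\rangle .\tag{3}$$
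Let $S_i$ be the sum of the gradients of $g_i$ computed so far, each multiplied by the corresponding increase of $A_i$, starting from $S_i=A_iu_i$. The terms telescope, so that at all times
$$Q(v)=\|x(v)\|^2+\sum_i\Big(A_i\langle v_i,w_i\rangle+\langle S_i-A_iv_i,\bar w_i(v)\rangle\Big)+\text{const}.\tag{4}$$

### 3.3. The Proposed Algorithm

The algorithm uses the minimizer $\hat v$ of $Q$ and the point $\hat x=x(\hat v)$. Introduce the four sums
$$r_1=\sum_i\frac{\ell_i}{A_i},\quad r_2=\sum_i\ell_iA_i,\quad p_1=\sum_i\Big(\ell_iw_i-\frac{S_i}{A_i}\Big),\quad p_2=\sum_i(\ell_iA_iw_i+S_i).$$
With a multiplier $\pi$ for the constraint $\mu x+\sum_iv_i=0$, the stationarity conditions of (4) become
$$(\ell+2\mu)\hat x-r_1\pi=p_1,\qquad(4-r_2)\hat x+(\ell+2\mu)\pi=-p_2,\tag{5}$$
$$\hat v_i=\frac{\ell_i}2(\hat x-w_i)+\frac{S_i-\ell_i\pi}{2A_i}.\tag{6}$$

**Algorithm 1** The update when agent $i$ decides to evaluate

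1. Obtain $r_1,r_2,p_1,p_2$, and compute $\hat x$ and $\hat v_i$ from (5) and (6).
2. Choose $A_i'\ge A_i$, put $\gamma=A_i/A_i'$, and evaluate $u'=\nabla g_i(x')$ at
$$x'=\gamma\,(w_i+\hat v_i/\ell_i)+(1-\gamma)\,\hat x .\tag{7}$$
3. Set $w_i\leftarrow x'-u'/\ell_i$, then $S_i\leftarrow S_i+(A_i'-A_i)u'$, then $A_i\leftarrow A_i'$.
4. Update the $i$-th term of each of the four sums.

The output at any time is the current $\hat x$.

**Remark 2.** *Since $w_i+\hat v_i/\ell_i=x_i-(\nabla g_i(x_i)-\hat v_i)/\ell_i$, agent $i$ uses its own step-size $1/\ell_i$ and its own time-varying coefficient $\gamma$. Each evaluation costs $O(1)$ further vector operations. Only two vectors and two scalars must be relayed to the next active agent.*

## 4. Convergence Analysis

For given weights and a number $\bar A\ge0$, define
$$\sigma(\bar A)=1+\mu\bar A-\sum_j\ell_j\frac{(A_j-\bar A)^2}{4A_j}.$$

### 4.1. Supporting Lemmas

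The first lemma is a standard inequality; compare the off-by-one inequality of [20].

**Lemma 1.** *Let $g$ be convex and $L$-smooth. For points $x,x',x^*$, let $u,u',u^*$ be the gradients, and put $w=x-u/L$ and $w'=x'-u'/L$. Then the function*
$$D(x)=g(x)-g(x^*)-\langle u^*,x-x^*\rangle-\frac{\|u-u^*\|^2}{2L}$$
*satisfies $D\ge0$ and $\langle u'-u^*,w'-w\rangle\ge D(x')-D(x)$.*

**Proof of Lemma 1.** After subtracting a linear function, we may assume $u^*=0$. By [19] (Theorem 2.1.5),
$$g(x)\ge g(x')+\langle u',x-x'\rangle+\frac{\|u-u'\|^2}{2L}.$$
This rearranges to the second claim. Taking $x'=x^*$ gives the first. □

**Lemma 2.** *Suppose that $\sum_j\ell_jA_j<4$ initially. Suppose also that before each step of Algorithm 1 there is an $\bar A\ge0$ with*
$$\sigma(\bar A)>\ell_i\,\frac{(2A_i'-A_i-\bar A)^2}{4(4A_i'-A_i)}.\tag{8}$$
*Then the algorithm is well defined. At all times, and for every $\bar A\ge0$,*
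$$\sigma(\bar A)\,\|\hat x-x^*\|^2\le\|x^*\|^2 .$$

**Proof of Lemma 2.** Let $D_j$ be the quantity of Lemma 1 for $g_j$ at the latest evaluation point. Apply that lemma with $x=x_j$ and with $x=x^*$. It shows that $Q(u^*)+\sum_jA_jD_j$ starts at most at $\|x^*\|^2$ and never increases under (3). Hence $Q(u^*)\le\|x^*\|^2$.

Let $q_A$ be the quadratic part of (4), and put $y=x(\delta)$. Since $\sum_j\delta_j=-\mu y$,
$$q_A(\delta)=(1+\mu\bar A)\|y\|^2+\sum_j\Big(\frac{A_j}{\ell_j}\|\delta_j\|^2-(A_j-\bar A)\langle\delta_j,y\rangle\Big)\ge\sigma(\bar A)\|y\|^2 .\tag{9}$$
It therefore suffices to show by induction that $q_A$ is positive definite and $\min Q\ge0$.

Initially, with $e_j=u_j-v_j$, we have
$$Q(v)=\|x(v)\|^2+\sum_jA_j\langle e_j,\ e_j/\ell_j+x(v)\rangle\ge0 .$$
Moreover, $q_A$ is positive definite because $\sigma(0)>0$.

Consider a step of agent $i$. Put $\delta=v-\hat v$, $y=x(\delta)$ and $e=u'-v_i$. Substituting (7) into (3) gives $Q'(v)=Q(\hat v)+F(\delta,e)$, where
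$$F(\delta,e)=q_A(\delta)+\Big\langle e,\ (A_i'-A_i)y+\frac{A_i'e+A_i\delta_i}{\ell_i}\Big\rangle .$$
Write $q_A$ as in (9), and put $\delta'=\delta_i+e/2$. The $i$-th summand and the new term together equal
$$\frac{A_i}{\ell_i}\|\delta'\|^2-(A_i-\bar A)\langle\delta',y\rangle+\frac{4A_i'-A_i}{4\ell_i}\|e\|^2+\frac{2A_i'-A_i-\bar A}2\langle e,y\rangle .$$
Complete the squares in $\delta'$, in $e$ and in the other $\delta_j$. The remaining coefficient of $\|y\|^2$ is the difference of the two sides of (8). Thus $F$ is positive definite. It follows that $\min Q'\ge0$ and that $q_{A'}(\delta)=F(\delta,-\delta_i)$ is positive definite. □

The remaining lemmas concern lower bounds. The first is the resisting oracle of [21], in the form that we need.

**Lemma 3.** *Let $b\ne0$ lie in a real Hilbert space. To each possible order $i_1,\dots,i_N$ of a deterministic method, assign operators $0\preceq H_i\preceq\ell_iI$ and subspaces $b\in\mathcal H_0\subset\dots\subset\mathcal H_N$. Suppose that $H_{i_k}\mathcal H_{k-1}\subset\mathcal H_k$. Suppose also that $\mathcal H_k$ and the restriction of $H_{i_k}$ to $\mathcal H_{k-1}$ depend only on $i_1,\dots,i_k$. If $d\ge2N+3$, then for one of these orders the error of the method is at least*
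$$\frac{\operatorname{dist}(y,\mathcal H_N)}{\|y\|},\qquad y=\Big(\mu I+\sum_iH_i\Big)^{-1}b .$$

**Proof of Lemma 3.** We maintain a subspace $Z$, a linear isometry $U:Z\to\mathbb R^d$, and a subspace $Y\perp UZ$. Initially, $Z=\operatorname{span}\{b\}$ and $Y=\{0\}$.

When the method presents $x$ to agent $i$, write $x=Uz+x^\perp$ with $z\in Z$ and $x^\perp\perp UZ$. Add $x^\perp$ to $Y$ and $H_iz$ to $Z$. Extend $U$ isometrically, keeping $UZ\perp Y$. Answer according to
$$f_i(x)=\frac{\mu_i}2\|x\|^2+\frac12\langle U^*x,H_iU^*x\rangle-\frac1n\langle b,U^*x\rangle .$$
Later extensions preserve $U^*x=z$. Hence they preserve the value and the gradient $\mu_ix+U(H_iz-b/n)$. After $k$ steps, $Z\subset\mathcal H_k$.

Decompose the output in the same way, and finally add $y$ to $Z$. Altogether, $\dim Z+\dim Y\le2N+3$. The resulting functions satisfy Assumption 2, and $x^*=Uy$. Since $U^*\hat x\in\mathcal H_N$, we obtain $\|\hat x-x^*\|\ge\operatorname{dist}(y,\mathcal H_N)$. □

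We now construct operators that respond to an adaptive order. As in [16], known and unknown coordinates are linked only by agents that are not being called. Here the links have many different lengths, and they all share the same coordinates.

Let $\Omega=[-1,T+1]$. Divide $[0,1)$ into consecutive intervals $J_1,\dots,J_n$ of positive length, and call their points *labels*. Fix speeds $V_i>0$, and put $V(\omega)=V_i$ on $J_i$.

A clock starts at $0$. Suppose that agent $i$ is called when the clock shows $s$. Then each label $\omega\in J_i$ receives a *cut* at $s+(\omega-\min J_i)/V_i$, and the clock moves to $s+|J_i|/V_i$. We will choose the parameters so that the clock never passes $T$. If $n_\omega(W)$ is the number of cuts of $\omega$ in an interval $W$, a change of variables gives
$$\int_0^1\frac{n_\omega(W)}{V(\omega)}\,d\omega\le|W| .\tag{10}$$

The cuts of $\omega$ divide $\Omega$ into *pieces*. A pair $(\xi,c)$ is *admissible* if $\xi(s)$ and $c_\omega(s)$ are bounded and measurable, and each $c_\omega$ is constant on the pieces of $\omega$. Let $\xi_-$ and $\xi_+$ be the means of $\xi$ on $[-1,0]$ and $[T,T+1]$.

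The next proof uses the logarithmic test function of Moser [22].

**Lemma 4.** *Suppose that, for every possible order of a method, $|\xi_+-\xi_-|\le\Delta$ holds for all admissible pairs satisfying*
$$4\sum_i\frac{\ell_i}{|J_i|}\int_{J_i}\int_\Omega\sinh^2\frac{\xi(s)-c_\omega(s)}2\,ds\,d\omega\le\mu(T+2).\tag{11}$$
*Then, in the dimensions of Lemma 3, its error is at least $e^{-\Delta}/(T+2)$.*

**Proof of Lemma 4.** Work in $L^2(\Omega)$. Let $P_\omega$ replace a function by its mean on each piece of $\omega$. Put
$$H_i=\frac{\ell_i}{|J_i|}\int_{J_i}(I-P_\omega)\,d\omega,\qquad H=\sum_iH_i,\qquad b=\mathbf 1_{[-1,0]} .$$
Let $\mathcal H_k$ consist of the functions that vanish to the right of the clock after $k$ calls. A call of agent $i$ cuts every label of $J_i$ between the old and the new position of the clock. Therefore Lemma 3 applies.

The operator $\ell I-H$ preserves positivity, and $H$ annihilates constants. The Neumann series then shows that $y=(\mu I+H)^{-1}b$ satisfies $0\le y\le1/\mu$. Also, $\|y\|\le1/\mu$.

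For $\eta>0$, put $\xi=\ln(y+\eta)$, so that $(\mu I+H)e^\xi\ge b$. Multiply by $e^{-\xi}$ and integrate:
$$\int_{-1}^0e^{-\xi}+\sum_i\frac{\ell_i}{|J_i|}\int_{J_i}\sum_{W}\Big(\frac{\int_We^\xi\int_We^{-\xi}}{|W|}-|W|\Big)d\omega\le\mu(T+2),$$
where $W$ runs over the pieces of $\omega$. On $W$, choose $c_\omega$ so that $e^{2c_\omega}=\int_We^\xi\big/\int_We^{-\xi}$. Then
$$G:=\Big(\int_We^\xi\int_We^{-\xi}\Big)^{1/2}=\int_W\cosh(\xi-c_\omega),$$
and
$$\frac{G^2}{|W|}-|W|\ge2(G-|W|)=4\int_W\sinh^2\frac{\xi-c_\omega}2 .$$
Thus (11) holds. Jensen's inequality also gives $e^{-\xi_-}\le\mu(T+2)$, and consequently
$$\|y+\eta\|_{L^2(T,T+1)}\ge e^{\xi_+}\ge\frac{e^{-\Delta}}{\mu(T+2)} .$$
Let $\eta\to0$. All functions in $\mathcal H_N$ vanish on $(T,T+1]$, so Lemma 3 gives the claim. □

The following inequality lets links of different lengths add up without a logarithmic loss. Its proof is a stopping-time argument of the kind used in [23].

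**Lemma 5.** *Let $T=1$ and $1\le V_1\le\dots\le V_n$. Every admissible pair satisfies*
$$|\xi_+-\xi_-|\le6000\sqrt{\mathcal E},\qquad\mathcal E=\int_0^1V(\omega)^2\int_\Omega(\xi-c_\omega)^2\,ds\,d\omega .$$

**Proof of Lemma 5.** *Step 1: a martingale of slopes.* Start a random walk at $z_0\in\{0,1\}$. Let $z_{j+1}-z_j$ equal $-2^{-j-1}$, $0$ or $2^{-j-1}$, with probabilities $\frac14,\frac12,\frac14$. The windows $W_j=(z_j-2^{-j},z_j+2^{-j})$ are nested and lie in $\Omega$.

Let $G_j$ be $2^j$ times the mean of $\xi$ on the right half of $W_j$ minus its mean on the left half. Splitting $W_j$ into quarters shows that $G_j$ is a martingale. The two possible values of $G_0$ add up to $\xi_+-\xi_-$.

The transition probabilities into any grid point add up to at most $\frac12$. Hence, given the walk up to level $j$, each value of $z_{j'}$ with $j'\ge j$ has probability at most $2^{j-j'}$.

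*Step 2: few labels are blocked.* For $r\ge1$, let $E_r=[1-2^{1-r},1-2^{-r})$. For $\omega\in E_r$, define the level $j(\omega)$ by
$$2^{j(\omega)-1}<2^{r+7}V(\omega)\le2^{j(\omega)} .$$
This level is nondecreasing in $\omega$. Let $j_r$ be its least value on $E_r$. Call $\omega$ *blocked* if it has a cut in $W_{j(\omega)}$, and *free* otherwise.

A point lies in at most two possible windows of one level. Given the walk up to level $j_r$, the expected measure of the blocked labels in $E_r$ is therefore at most
$$\int_{E_r}2n_\omega(W_{j_r})\,2^{j_r-j(\omega)}\,d\omega\le2^{j_r-r-6}|W_{j_r}|=2^{-r-5},$$
where we used (10). Say that $E_r$ *fails* if more than half of it is blocked. By Markov's inequality, this has conditional probability at most $1/16$. Failure of $E_r$ is decided by level $j_{r+1}$. Thus $E_1,\dots,E_{r-1}$ all fail with probability at most $16^{1-r}$.

*Step 3: distributing a unit mass.* Process the labels in increasing order. Put density $h(\omega)=2^{r+1}$ on the free labels of $E_r$ until the total mass reaches one, and put $h=0$ elsewhere. Then $h(\omega)$ is decided by level $j(\omega)$. Some mass remains when $E_r$ is reached only if all earlier groups have failed.

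For each $M$, the martingale property gives
$$G_0=\mathbb E\int_0^{\min E_M}h(\omega)G_{j(\omega)}\,d\omega+\mathbb E\Big[\Big(1-\int_0^{\min E_M}h\Big)G_{j_M}\Big].$$
The last term is $O(16^{-M}2^M)$, because $\xi$ and $V$ are bounded. Letting $M\to\infty$ and applying the Cauchy–Schwarz inequality yields
$$G_0^2\le\mathbb E\int_0^1\frac{4^{j(\omega)}h^2}{V^2}\,d\omega\ \cdot\ \mathbb E\int_0^1V^2\,4^{-j(\omega)}G_{j(\omega)}^2\,\mathbf 1_{\{\omega\text{ free}\}}\,d\omega .$$

The first factor is at most $\sum_{r\ge1}16^{1-r}\,2^{r+1}\,4^{r+8}=2^{21}$. For the second, $c_\omega$ is constant on a free window, so
$$\int_{W_j}(\xi-c_\omega)^2\ge\tfrac12\,8^{-j}G_j^2 .$$
Each window has probability at most $2^{-j}$, and the windows of one level cover $\Omega$ at most twice. The second factor is therefore at most $4\mathcal E$. We conclude that $|\xi_+-\xi_-|\le2\sqrt{2^{23}\mathcal E}\le6000\sqrt{\mathcal E}$. □

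For equal speeds, a rearrangement gives the sharp constant.

**Lemma 6.** *Let $V\equiv1$. With $\mathcal E$ as in Lemma 5, every admissible pair satisfies $|\xi_+-\xi_-|^2\le12(T+2)\mathcal E$.*

**Proof of Lemma 6.** Put $q_z(s)=|\{\omega:c_\omega(s)>z\}|$. By (10), this function is $1$-Lipschitz in $s$. Let $c^*(s,\cdot)$ be the decreasing rearrangement of $\omega\mapsto c_\omega(s)$, and define
$$a(s)=\int_0^16r(1-r)\,c^*(s,r)\,dr,\qquad\mathcal E(s)=\int_0^1(\xi(s)-c_\omega(s))^2\,d\omega .$$
The layer-cake formula and the Cauchy–Schwarz inequality give
$$\int_{\mathbb R}q_z(s)(1-q_z(s))\,dz=\int_0^1(1-2r)\big(c^*(s,r)-\xi(s)\big)\,dr\le\sqrt{\mathcal E(s)/3}.$$
Similarly, $a(T)-a(0)=\int_{\mathbb R}\big[3q_z^2-2q_z^3\big]_{s=0}^{s=T}\,dz$. Therefore
$$|a(T)-a(0)|\le\int_0^T\!\!\int_{\mathbb R}6q_z(1-q_z)\,dz\,ds\le\Big(12T\int_0^T\mathcal E(s)\,ds\Big)^{1/2}.$$

There are no cuts in $[-1,0)$, and $\int_0^136r^2(1-r)^2\,dr=\frac65$. Hence
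$$|a(0)-\xi_-|^2\le\frac65\int_{-1}^0\mathcal E(s)\,ds .$$
The analogous bound holds at the other end. Adding the three estimates and applying Cauchy–Schwarz gives $|\xi_+-\xi_-|^2\le(12T+\frac{12}5)\mathcal E$. □

For a prescribed order, the hard problem can be tailored to the whole sequence.

**Lemma 7.** *If $L>0$ and $\sum_i\ell_i\,\varphi\big(L/(N_i+1)\big)>\mu$, then*
$$\mathsf e_{\rm p}(N_1,\dots,N_n)\ge\frac\varepsilon\kappa,\qquad\text{where }\ \varepsilon=\frac12\Big(\frac{\kappa-1}{\kappa+1}\Big)^{3/2}e^{-L}.$$

**Proof of Lemma 7.** *Step 1: configurations.* Fix an order of length $N\ge1$ and a large integer $M\ge2$. Split agent $i$ into $M$ copies $\alpha$ of weight $\lambda_\alpha=\ell_i/M$. Replace each of its calls by consecutive calls of all its copies. This gives $K=MN$ calls.

Consider cells $0,\dots,K$. The $k$-th call cuts the called copy between cells $k-1$ and $k$. A *configuration* consists of vectors $x_k$ and $y_{\alpha,k}$ in some Euclidean space such that
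$$\sum_\alpha\lambda_\alpha y_{\alpha,k}=(\ell+2\mu)x_k\qquad(1\le k\le K).$$
For each copy $\alpha$ and each of its pieces $W$, put
$$D_{\alpha,W}=\sum_{k\in W}\big(\|x_k\|^2-\|y_{\alpha,k}\|^2\big).$$
Also put
$$D_*=\|x_K\|^2-\varepsilon^2\Big(\|x_0\|^2+\frac1\ell\sum_\alpha\lambda_\alpha\|y_{\alpha,0}\|^2\Big).$$

Suppose that some configuration makes all these numbers positive. On each piece of $\alpha$, a multiple of a reflection, of norm at most one, maps $x$ to $y_\alpha$. Let $R_\alpha$ be the resulting block-diagonal symmetric contraction. Let $H_i$ be the sum of $\frac{\lambda_\alpha}2(I-R_\alpha)$ over the copies of $i$, so that $0\preceq H_i\preceq\ell_iI$.

The vector $b=(\mu I+\sum_iH_i)x$ is supported on cell $0$. Since $D_*>0$, we have $\|b\|\le(\mu+\ell)\|x_K\|/\varepsilon$. Thus $\|x\|\le\|b\|/\mu\le\kappa\|x_K\|/\varepsilon$. Apply Lemma 3, with $\mathcal H_0$ supported on cell $0$ and $\mathcal H_k$ supported on the cells below $kM$. This gives the claim. It remains to show that such a configuration exists.

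*Step 2: separation.* Suppose that none exists. By direct sums and scaling, the attainable vectors $(D_{\alpha,W},D_*)$ form a convex cone, and it misses the open positive orthant. Hence there are numbers $A_{\alpha,W}\ge0$ and $A_*\ge0$, not all zero, such that
$$\sum_{\alpha,W}\lambda_\alpha A_{\alpha,W}D_{\alpha,W}+A_*D_*\le0$$
for every configuration. Let $A_\alpha(k)$ be the multiplier of the piece containing cell $k$. Scalar configurations supported on a single cell give
$$\sum_\alpha\lambda_\alpha A_\alpha(0)\le A_*\varepsilon^2,\qquad\sum_\alpha\lambda_\alpha A_\alpha(k)+A_*\mathbf 1_{\{k=K\}}\le\sum_\alpha\lambda_\alpha A_\alpha(k)\,y_\alpha^2 .\tag{12}$$
The second inequality holds for $k\ge1$ and all real $y_\alpha$ with $\sum_\alpha\lambda_\alpha y_\alpha=\ell+2\mu$.

If one multiplier vanishes at a cell $k\ge1$, concentrating $y$ on that copy shows that all multipliers vanish there. Adjacent cells share all but one multiplier, so this propagates to all cells $k\ge1$. By (12), all multipliers, including $A_*$, then vanish, which is excluded. Thus $A_\alpha(k)>0$ for $k\ge1$. The first inequality in (12) now gives $A_*>0$, and we normalize $A_*=1$.

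Put
$$X_k=\sum_\alpha\lambda_\alpha A_\alpha(k),\qquad Y_k=\sum_\alpha\frac{\lambda_\alpha}{A_\alpha(k)},\qquad c_\alpha(k)=\tfrac12\ln A_\alpha(k),\qquad z_k=\tfrac14\ln\frac{X_k}{Y_k}.$$
Minimizing over $y$ in (12) gives $X_k+\mathbf 1_{\{k=K\}}\le(\ell+2\mu)^2/Y_k$. Together with Cauchy–Schwarz, this yields $\ell\le\sqrt{X_kY_k}\le\ell+2\mu$. Consequently,
$$\sum_\alpha\lambda_\alpha\sinh^2(c_\alpha(k)-z_k)=\tfrac12\big(\sqrt{X_kY_k}-\ell\big)\le\mu .\tag{13}$$

At the last cell, $\ell e^{-2z_K}\le Y_K\le(\ell+2\mu)^2$. At the first cell, the copies not cut between cells $0$ and $1$ have total weight at least $\ell/2$. Cauchy–Schwarz over these copies gives
$$(\ell/2)^2\le\varepsilon^2Y_1\le\varepsilon^2(\ell+2\mu)e^{-2z_1}.$$
By the definition of $\varepsilon$, these two estimates imply $z_K-z_1\ge L$.

*Step 3: contradiction.* For $z\in(z_1,z_1+L]$, let $k(z)$ be the first index $k\ge1$ with $z_{k+1}\ge z$. This index is nondecreasing in $z$, and $z_{k(z)}<z\le z_{k(z)+1}$.

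Only one copy changes its value between cells $k(z)$ and $k(z)+1$. For the other copies, (13) and convexity bound the sum at the level $z$ by $\mu$. With $\chi(t)=\min\{\sinh^2t,\sinh^2L\}$, we obtain
$$\sum_\alpha\lambda_\alpha\,\chi\big(c_\alpha(k(z))-z\big)\le\mu+\frac{\ell\sinh^2L}M .$$

For a copy of agent $i$, the function $z\mapsto c_\alpha(k(z))$ is constant on each of at most $N_i+1$ intervals that partition $(z_1,z_1+L]$. On an interval of length $t\le L$, the integral of the $\chi$-term is smallest when the constant is the midpoint. It is then $t\varphi(t)$, which is convex in $t$. Integrating over $z$ and applying Jensen's inequality gives
$$\sum_i\ell_i\,\varphi\Big(\frac L{N_i+1}\Big)\le\mu+\frac{\ell\sinh^2L}M .$$
For large $M$, this contradicts the hypothesis. □

### 4.2. Main Results

Assumptions 1 and 2 hold throughout this subsection.

**Theorem 1 (uncoordinated clocks).** *Let every agent $i$ evaluate at time $0$, and then at times of its own choosing that are at most $\tau_i$ apart and finite in number on bounded intervals. Let $\theta>0$ satisfy*
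$$\sum_i\ell_i\sinh^2(\theta\tau_i)\le\frac\mu4 .$$
*At an evaluation at time $t$, let agent $i$ choose the weight $\sinh^2(\theta(t+\tau_i))/\mu$. Then, at every time $s$, both before and after any evaluations at that time, Algorithm 1 satisfies*
$$\|\hat x-x^*\|\le3e^{-\theta s}\|x^*\| .$$

**Proof of Theorem 1.** Initially, $\sum_j\ell_jA_j\le\frac14$. At time $s$, take $\bar A=\sinh^2(\theta s)/\mu$, so that $1+\mu\bar A=\cosh^2(\theta s)$.

Every weight has the form $A_j=\sinh^2(\theta c_j)/\mu$ with $s\le c_j\le s+\tau_j$. For $a\ge b\ge0$, we have
$$\sinh^2a-\sinh^2b=\sinh(a-b)\sinh(a+b)\le2\sinh(a-b)\sinh a\cosh b .$$
It follows that
$$\frac{(A_j-\bar A)^2}{4A_j}\le\frac{\sinh^2(\theta\tau_j)\cosh^2(\theta s)}\mu ,$$
and hence $\sigma(\bar A)\ge\frac34\cosh^2(\theta s)$.

At a step, $\bar A\le A_i\le A_i'$. The right side of (8) is therefore at most
$$\frac43\,\ell_i\frac{(A_i'-\bar A)^2}{4A_i'}\le\frac13\cosh^2(\theta s).$$
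Thus Lemma 2 applies, and the relative error is at most $2/(\sqrt3\cosh(\theta s))\le3e^{-\theta s}$. □

**Theorem 2 (the optimal trade-off).** *For any integers $N_1,\dots,N_n\ge1$, let $\Lambda>0$ solve*
$$\sum_{i=1}^n\ell_i\sinh^2\frac\Lambda{N_i}=\mu .$$
*Then, with the absolute constant $C=24{,}000$,*
$$\tfrac13e^{-C\Lambda}\le\mathsf e(N_1,\dots,N_n)\le\mathsf e_{\rm p}(N_1,\dots,N_n)\le3e^{-\Lambda/2}.$$

**Proof of Theorem 2.** For the upper bound, let agent $i$ evaluate at the times $0,1/N_i,\dots,(N_i-1)/N_i$. Since $\sinh(t/2)\le\frac12\sinh t$, Theorem 1 applies with $\tau_i=1/N_i$, $\theta=\Lambda/2$ and $s=1$.

For the lower bound, number the agents so that $N_i$ is nondecreasing. Take
$$T=1,\qquad V_i=N_i,\qquad|J_i|=\frac{\ell_i}\mu\sinh^2\frac\Lambda{N_i}.$$
The clock never passes $\sum_iN_i|J_i|/V_i=1$. Inequality (11) becomes
$$\int_0^1\int_\Omega\frac{\sinh^2\big((\xi-c_\omega)/2\big)}{\sinh^2\big(\Lambda/V(\omega)\big)}\,ds\,d\omega\le\frac34 .$$
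For all $t\ge0$, convexity gives $\sinh^2(tz)\ge(t^2-1)\sinh^2z$. Apply this with $z=\Lambda/V$ and $t=V|\xi-c_\omega|/(2\Lambda)$. Since $|\Omega|=3$, we obtain $\mathcal E\le15\Lambda^2$. Lemma 5 gives $|\xi_+-\xi_-|\le C\Lambda$, and Lemma 4 completes the proof. □

**Remark 3.** *Suppose that $\ell_i\ge\mu$ for all $i$. Then, up to absolute constants, accuracy $\varepsilon\le1/9$ is attainable exactly when*
$$\sum_i\frac{\ell_i}{N_i^2}\lesssim\frac\mu{\ln^2(1/\varepsilon)} .$$
*Thus the agents draw on one common error budget. For example, counts of the form $N_i=K\sqrt{\ell_i/\mu}\,\ln(1/\varepsilon)$ are attainable exactly when $K\gtrsim\sqrt n$. This is the true loss in deterministic sliding with $n$ functions.*

**Theorem 3 (the sharp rate for prescribed orders).** *Let $\nu_1,\dots,\nu_n>0$, and let $\theta^*>0$ solve*
$$\sum_{i=1}^n\ell_i\Big(\frac{\sinh(\theta^*/\nu_i)}{\theta^*/\nu_i}-1\Big)=2\mu .\tag{14}$$
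*Suppose that each occurring pair $(\ell_i,\nu_i)$ is shared by at least $m\ge1$ agents. Put $\mathsf e_T=\mathsf e_{\rm p}(\lceil\nu_1T\rceil,\dots,\lceil\nu_nT\rceil)$. Then*
$$\frac{\theta^*}{1+10/m}\le\liminf_{T\to\infty}\frac{\ln(1/\mathsf e_T)}T\le\limsup_{T\to\infty}\frac{\ln(1/\mathsf e_T)}T\le\theta^* .$$

**Proof of Theorem 3.** Equation (14) says that $\sum_i\ell_i\varphi(\theta^*/\nu_i)=\mu$. For any $\theta>\theta^*$ and large $T$, Lemma 7 applies with $L=\theta T$. This proves the last inequality.

For the first inequality, put $\theta=\theta^*/(1+10/m)$ and $\tau_i=1/\nu_i$. Consider a class of $m'\ge m$ agents with a common pair $(\ell_i,\nu_i)$ and period $\tau$. Give its $j$-th member the grid $j\tau/m'+\tau\mathbb Z$. After the initial evaluation, each agent evaluates at its positive grid points.

Let $c_i$ be the midpoint of the current grid interval of agent $i$, and put $A_i=ae^{2\theta c_i}$. Choose $a>0$ so small that $\sum_i\ell_iA_i<4$ initially. At time $s$, take $\bar A=ae^{2\theta s}$. Then
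$$\frac{(A_j-\bar A)^2}{4A_j}=\bar A\sinh^2(\theta(c_j-s)).$$

Within a class, the offsets $c_j-s\in[-\tau/2,\tau/2]$ are equally spaced modulo $\tau$. At most $m'(1-2r/\tau)+1$ of them exceed $r$ in absolute value. Integrating over $r$ gives
$$\sum_{j\text{ in the class}}\sinh^2(\theta(c_j-s))\le m'\varphi(\theta\tau)+\sinh^2(\theta\tau/2).$$

At a step of agent $i$, we have $A_i=\bar Ae^{-\theta\tau_i}$ and $A_i'=\bar Ae^{\theta\tau_i}$. The right side of (8) is then at most
$$\ell_i\frac{(A_i'-A_i)^2}{3A_i'}\le\frac{16}3\,\bar A\,\ell_i\sinh^2(\theta\tau_i/2).$$
Therefore the two sides of (8) differ by at least $1+\eta\bar A$, where
$$\eta=\mu-\sum_j\ell_j\Big(\varphi(\theta\tau_j)+\frac{19}{3m}\sinh^2\frac{\theta\tau_j}2\Big).$$

The power series of $\varphi$ has nonnegative coefficients and starts at $t^2$. Hence
$$\sinh^2(t/2)=(t\varphi(t))'\le\tfrac32\,t\varphi'(t).$$
By convexity,
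$$\varphi(t)+\frac{19}{2m}\,t\varphi'(t)<\varphi\big((1+10/m)t\big),$$
so $\eta>0$. The same estimates give $\sigma(\bar A)\ge\eta\bar A$ at all times. By Lemma 2, the relative error at time $s$ is at most $e^{-\theta s}/\sqrt{\eta a}$.

Agent $i$ makes at most $\nu_is+2$ evaluations up to time $s$. Taking $s=T-2\max_i\tau_i$ completes the proof. □

**Theorem 4 (the total count).** *Let $N(\varepsilon)$ be the least total number of evaluations with which a deterministic method, with adaptive order, guarantees error at most $\varepsilon$ in every dimension.*

*(a) Let $B=\mu^{-1/2}\big(\sum_i\ell_i^{1/3}\big)^{3/2}$. If $B\ge n$ and $\varepsilon\le1/9$, then $N(\varepsilon)=\Theta(B\ln(1/\varepsilon))$, with absolute constants.*

*(b) Suppose that all $\ell_i$ are equal, and let $\theta^*>0$ solve $\dfrac{\sinh\theta^*}{\theta^*}=\dfrac{\kappa+1}{\kappa-1}$. Then*
$$n\sqrt{\frac{\kappa-1}{12}}\le\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\ln(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\ln(1/\varepsilon)}\le\frac{n+10}{\theta^*}.$$
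*Both outer bounds equal $(1+o(1))\,n\sqrt{\kappa/12}$ as $n,\kappa\to\infty$.*

**Proof of Theorem 4.** (a) Put $\beta_i=\ell_i^{1/3}/\sum_j\ell_j^{1/3}$, so that $\ell_i=\mu B^2\beta_i^3$. For the upper bound, take $\theta=\ln(3/\varepsilon)$ and $N_i=\lceil\theta(1+3B\beta_i)\rceil$. Since $\sinh^2t\le1.4t^2$ on $[0,1]$,
$$\sum_i\ell_i\sinh^2(\theta/N_i)\le\frac{1.4\mu}9<\frac\mu4 .$$
Theorem 1 with $\tau_i=1/N_i$ and $s=1$ gives error at most $\varepsilon$, and $\sum_iN_i=O(B\theta)$.

For the lower bound, consider a method with total budget $N$. If $N<n$, answer as if all $g_i$ were zero. Then give an uncalled agent a nonzero linear term orthogonal to the output. The error is at least one.

We may thus assume $N\ge n$. Sort the agents by $\ell_i$, and take
$$T=1,\qquad V_i=4N\beta_i+1,\qquad S=\sum_i\frac{\ell_i}{V_i^2},\qquad|J_i|=\frac{\ell_i}{SV_i^2}.$$
Hölder's inequality gives $S\ge\mu B^2/(\sum_iV_i)^2\ge\mu B^2/(5N)^2$. Every call moves the clock by
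$$\frac{\ell_i}{SV_i^3}\le\frac{25}{64N},$$
so the clock never passes $1$. Since $4\sinh^2(t/2)\ge t^2$, inequality (11) implies $\mathcal E\le3\mu/S\le75N^2/B^2$. By Lemmas 4 and 5, the error is at least $\frac13\exp(-6000\sqrt{75}\,N/B)$. This proves (a).

(b) The upper bound is Theorem 3 with $\nu_i=1$ and $m=n$. For the lower bound, take $V\equiv1$, $|J_i|=1/n$ and $T=N/n$. Now (11) implies $\mathcal E\le(T+2)/(\kappa-1)$. By Lemmas 4 and 6, the error is at least
$$\frac1{T+2}\exp\Big(-(T+2)\sqrt{\frac{12}{\kappa-1}}\Big),$$
which gives the first inequality. Finally, $\sinh\theta/\theta=1+\theta^2/6+O(\theta^4)$ shows that $\theta^*\sim\sqrt{12/\kappa}$. □

**Remark 4.** *When all $\theta^*/\nu_i$ are small, Equation (14) reads $(\theta^*)^2\sum_i\ell_i/(12\nu_i^2)\approx\mu$. The best allocation of a total frequency is then $\nu_i\propto\ell_i^{1/3}$. The constant $1/12$ and the cube root also occur in scalar quantization [24]. Here each agent replaces the current time by the midpoint of the interval between two of its evaluations.*

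## 5. Numerical Examples

The values in this section come from the formulas above; no simulations were run.

Table 1 concerns equal agents. It lists the asymptotic number of evaluations per agent needed to reduce the error by the factor $e$. The full-gradient column is $-1/\ln(1-\kappa^{-1/2})$, which is optimal for methods that see only the total objective [12,13].

**Table 1.** Evaluations per agent for one factor $e$ of accuracy.

| $\kappa$ | Best full-gradient method | Algorithm 1 as $n\to\infty$ | Lower bound for all deterministic methods |
|---|---|---|---|
| $10$ | 2.63 | 0.894 | 0.866 |
| $10^2$ | 9.49 | 2.881 | 2.872 |
| $10^4$ | 99.5 | 28.87 | 28.87 |

For an unequal example, take one agent with $\ell_i=10^6\mu$ and $1000$ agents with $\ell_i=\mu$. Full-gradient acceleration is governed by $n\sqrt\kappa\approx10^6$, whereas Theorem 4(a) is governed by $B\approx3.6\times10^4$. In the cube-root allocation, the difficult agent evaluates about $100$ times as often as each of the others.

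## 6. Conclusions

For deterministic methods in high dimension, one equation describes how the gradient counts of different agents can be traded against each other, up to absolute constants. A single-loop momentum method attains this trade-off even when the agents choose their own evaluation times. With a prescribed order and many agents of each type, the optimal rate is given by (14). For many equal agents and a large condition number, staggered evaluations save a factor $\sqrt{12}$ over full gradients, and no deterministic method saves more.

Some questions remain open. For unequal agents, we have not shown that adaptive orders obey the sharp constant in (14); Theorem 2 only limits their advantage to an absolute factor. We have also not determined the exact rate for small $n$, or the trade-off when communication and its delays are charged.
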